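# A short convergence proof for the extended Oja process in streaming canonical analysis

Claude

*Autonomous unpublished manuscript*

Monnez proved the almost sure convergence of a streaming canonical correlation analysis in which online regression estimates drive an extended Oja process. We give a short self-contained proof of his theorem, including the summability of the weighted errors. The Oja process is controlled by two norm inequalities: their difference shows that the iterates enter a cone around the leading eigenvectors, and their quotient shows that they converge. Fourth moments suffice where bounded data were assumed. The theorems on generalized canonical, correspondence and discriminant analysis follow from the same argument.

Keywords: invariant cone; Oja process; stochastic approximation; streaming canonical analysis; streaming linear regression

## 1. Introduction

A metric on $\mathbb R^p$ is a positive definite symmetric matrix $Q$, and a matrix $B$ is $Q$-symmetric when $QB=(QB)^T$. Throughout, the step sizes are deterministic and satisfy
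$$a_n>0,\qquad a_n\to0,\qquad \textstyle\sum a_n=\infty .$$
For numbers, vectors or matrices, we write
$$U_n\twoheadrightarrow U\quad\text{when}\quad U_n\to U\ \text{ and }\ \textstyle\sum a_n\|U_n-U\|<\infty .$$
This relation does not depend on the norm or on finitely many terms. It is preserved by every map that is Lipschitz near the limit, in particular by sums and products. In $U_n\twoheadrightarrow\pm U$ the sign may be random but does not depend on $n$. We write a.s. for almost surely.

The canonical correlation analysis (CCA) of two random vectors is an eigenvector problem for the product of two regression matrices. In *An extended Oja process for streaming canonical analysis*, cited below as [M], Monnez estimates both matrices from a data stream and feeds their product to an extension of the process of Oja and Karhunen (1985). His main result, Theorem 3 of [M], states that the estimates of the canonical vectors and squared correlations converge a.s., the latter in the sense $\twoheadrightarrow$. Bhatia et al. (2018) analyse a different coupling of least squares and Oja steps, for the first canonical pair.

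The proof in [M] imports the convergence of the Oja process from Monnez (2022). For the regressions it uses the lemma of Robbins and Siegmund (1971) three times, together with a second imported lemma on rates. The usual approach to the Oja process treats the first eigenvector and then reaches the others through exterior powers (Duflo 1997, Monnez and Skiredj 2021, and for finite-sample bounds Pham, Rinaldo and Sarkar 2026). One could also start from the discrete Levinson theorem of Benzaid and Lutz (1987), which gives an asymptotic formula for perturbed matrix products.

The proof below needs no exterior powers, no asymptotic formula and no rate lemma. It rests on two observations.

- Split a vector as $y+z$ at a spectral gap and rescale the iteration at the middle of that gap. Then $\|y\|-\|z\|$ increases along every trajectory, which forces almost every initial subspace into the cone $\|z\|<\|y\|$. Inside this cone the slope $\|z\|/\|y\|$ contracts.
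- The squared mini-batch regression error, divided by $\sqrt{a_n}$, obeys the same kind of scalar inequality as this slope. Its convergence and its summability then come in one step.

Besides linear algebra, we use only the strong law of large numbers and the convergence of nonnegative supermartingales.

Several ingredients have earlier sources. Indefinite Lyapunov functions and stable subspaces are classical in the theory of dichotomies (Coppel 1978). The slope recursion is of the kind used for the noisy power method by Hardt and Price (2014), who require the noise to be small relative to the initial alignment. The first observation removes the need for such a condition here. Lemma A is a special case of the Robbins–Siegmund lemma, and the one-step regression inequalities are essentially those of [M].

Sections 2 and 3 state the results on the Oja process and on regression. Section 4 contains the main theorem and its version for several vectors. Sections 5 and 6 deal with categorical data. Theorems 3 to 7 are numbered as in [M]. The proofs are in Section 7.

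## 2. The extended Oja process

Let $B$ be a $Q$-symmetric $(p,p)$ matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and corresponding $Q$-orthonormal eigenvectors $v_1,\dots,v_p$. Let $(V_n)$ be random matrices and $(Q_n)$ random metrics, and put $\langle x,x'\rangle_n=x^TQ_nx'$. Fix $r\le p$. The process is defined by
$$(X_{n+1}^1,\dots,X_{n+1}^r)=\mathrm{GS}_{n+1}\big((I+a_nV_n)X_n^1,\dots,(I+a_nV_n)X_n^r\big),\tag{1}$$
where $\mathrm{GS}_{n+1}$ is Gram–Schmidt orthonormalization for $Q_{n+1}$. In [M], $I+a_nV_n$ is applied to positive multiples of the $X_n^i$, which gives the same process. Assume:

(H1b) The eigenvalues $\lambda_1,\dots,\lambda_r$ are simple.

(H2a) Every matrix $I+a_nV_n$ is invertible.

(H2b) $V_n\twoheadrightarrow B$ a.s.

(H4) $Q_n\twoheadrightarrow Q$ a.s.

(H5) $(X_1^1,\dots,X_1^r)$ has a Lebesgue density and is independent of $(V_n)$.

The absolute continuity assumed in [M] is read jointly, since marginal densities alone would allow $X_1^1=X_1^2$.

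**Theorem 1.** *Under H1b, H2a,b, H4 and H5, almost surely, for every $i\le r$,*
$$X_n^i\twoheadrightarrow\pm v_i,\qquad\langle V_nX_n^i,X_n^i\rangle_n\twoheadrightarrow\lambda_i .$$

## 3. Stochastic approximation for streaming linear regression

### 3.1 Solution of a linear system

Let $F$ be positive definite symmetric with smallest eigenvalue at least $\lambda>0$, and let $A=F^{-1}G$. Given random matrices $F_n,G_n$, put
$$A_{n+1}=A_n-a_n(F_nA_n-G_n).\tag{2}$$
We take $A_1$ deterministic; an initial value independent of the data reduces to this case by conditioning. Let $T_n$ be the $\sigma$-field generated by $F_j,G_j$, $j<n$. Consider the assumptions:

(A) $F_n\to F$ and $\sum a_n\|F_nA-G_n\|<\infty$ a.s.

(B) $E[F_n|T_n]=F$, $E[G_n|T_n]=G$, and $E[\|F_n\|^2+\|G_n\|^2\,|\,T_n]$ is bounded by a constant.

(H3b1) $\sum a_n^{3/2}<\infty$ and $a_n/a_{n+1}\le1+\gamma a_n+\gamma_n$, where $0<\gamma<2\lambda$, $\gamma_n\ge0$ and $\sum\gamma_n<\infty$.

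**Theorem 2.** *Under (A), or under (B) and H3b1, $A_n\twoheadrightarrow A$ a.s.*

### 3.2 Application to least squares regression

Let $(R,S)$ be a pair of random vectors with finite fourth moments, such that $F=E[RR^T]$ is invertible, and let $G=E[RS^T]$. Independent copies of $(R,S)$ arrive in batches of deterministic sizes $m_n\ge1$. We define two versions of (2), in which $F_n$ and $G_n$ are empirical means of $RR^T$ and $RS^T$:

- $(A_{1n})$ uses the means over all observations of the first $n$ batches;
- $(A_{2n})$ uses the means over batch $n$ alone.

Consider the assumption:

(A3b) $\sum a_n/\sqrt n<\infty$.

It follows from H3b1, because $a_n/\sqrt n\le a_n^{3/2}+n^{-3/2}$.

Let $\overline W_n$ be the mean, over the first $n$ batches, of a square integrable function $W$ of one observation. Then $\overline W_n\to E[W]$ a.s. and $E\|\overline W_n-E[W]\|=O(n^{-1/2})$. Under A3b the weighted sums of errors have finite expectation, so
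$$\overline W_n\twoheadrightarrow E[W]\quad\text{and}\quad\overline W_{n-1}\twoheadrightarrow E[W]\quad\text{a.s.}\tag{3}$$
Hence $(A_{1n})$ satisfies (A). The process $(A_{2n})$ satisfies (B), since the batches are independent. Theorem 2 gives:

**Corollary 1.** *Under A3b, $A_{1n}\twoheadrightarrow F^{-1}G$ a.s. Under H3b1, the same holds for both $(A_{1n})$ and $(A_{2n})$.*

## 4. Stochastic approximation for streaming canonical correlation analysis

### 4.1 Streaming CCA

Let $Z$ consist of two random vectors $Z^1\in\mathbb R^{p_1}$ and $Z^2\in\mathbb R^{p_2}$, observed in i.i.d. fashion and in batches as above. Assume:

(H7a) $Z$ has finite fourth moments.

(H7c) The components of $Z$ satisfy no affine relation.

Put $C^{kl}=\mathrm{Cov}(Z^k,Z^l)$, $C^k=C^{kk}$ and $B^{kl}=(C^k)^{-1}C^{kl}$. The canonical correlations $\rho_1\ge\rho_2\ge\cdots$ are the singular values of $(C^1)^{-1/2}C^{12}(C^2)^{-1/2}$. Writing its unit singular vectors as $(C^k)^{1/2}\eta_i^k$, the canonical components are $(\eta_i^k)^T(Z^k-E[Z^k])$ (Hotelling 1936). Thus, for $k\ne l$,
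$$B^{lk}\eta_i^k=\rho_i\eta_i^l.\tag{4}$$
The matrix $B^k=B^{kl}B^{lk}$ is $C^k$-symmetric. Its $i$th largest eigenvalue is $\rho_i^2$, with $C^k$-normed eigenvector $\eta_i^k$.

*The estimators.* Run the two processes of Section 3.2 with $R=\binom{Z^k}{1}$ and $S=Z^l$. Delete their last rows to obtain $B_{1n}^{kl}$ and $B_{2n}^{kl}$. For any nonnegative weights with $\omega_{1n}+\omega_{2n}=1$, put
$$B_n^{kl}=\omega_{1n}B_{1n}^{kl}+\omega_{2n}B_{2n}^{kl},\qquad B_n^k=B_n^{kl}B_n^{lk}.$$
Here and below, $\lambda$ in H3b1 is the least eigenvalue among the matrices $E[RR^T]$ of the regressions used. It is positive by H7c.

Let $C_n^k$ be the empirical covariance matrix of $Z^k$ over the first $n$ batches. At the a.s. finitely many steps where it is singular, replace it by any metric. For $r\le\min(p_1,p_2)$, let $(X_n^{ki})_{i\le r}$ be the process (1) with $V_n=B_n^k$ and $Q_{n+1}=C_n^k$, and put
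$$\Lambda_n^{ki}=\langle B_n^kX_n^{ki},X_n^{ki}\rangle_n .$$
The condition on the step sizes is:

(S) Either H3b1 holds, or A3b holds and $\omega_{2n}=0$ for all $n$.

**Theorem 3.** *Let $k\ne l\in\{1,2\}$. Assume H7a,c and (S), and assume H1b, H2a, H5 for $B=B^k$, $V_n=B_n^k$. Then almost surely, for every $i\le r$,*
$$X_n^{ki}\twoheadrightarrow\pm\eta_i^k,\qquad\Lambda_n^{ki}\to\rho_i^2,\qquad\sum a_n|\Lambda_n^{ki}-\rho_i^2|<\infty,$$
*and, when $\rho_i>0$,*
$$\frac{B_n^{lk}X_n^{ki}}{\sqrt{\Lambda_n^{ki}}}\twoheadrightarrow\pm\eta_i^l .$$

This contains both cases of Theorem 3 of [M], which further assumes that $Z$ is bounded in the first case of (S) and that $\sum a_n^2<\infty$ in the second. The condition $\rho_i>0$ is implicit in [M], where $\eta_i^l$ is obtained from (4) by dividing by $\rho_i$.

### 4.2 Streaming generalized CCA

Let $Z$ now have $q$ blocks $Z^1,\dots,Z^q$ and covariance matrix $C$. Put $Q=\mathrm{diag}(C^1,\dots,C^q)$. The matrix $B=Q^{-1}C$ is $Q$-symmetric and has blocks $B^{kl}$. Denote its eigenvalues by $\nu_1\ge\nu_2\ge\cdots$ and its $Q$-normed eigenvectors by $c_i$. The $i$th general component of Carroll (1968) has coefficient vector $c_i/\sqrt{\nu_i}$.

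Run (1) with $Q_{n+1}=\mathrm{diag}(C_n^1,\dots,C_n^q)$ and with the matrix $V_n$ whose blocks are the $B_n^{kl}$. The diagonal blocks may be estimated or set to $I$.

**Theorem 4.** *Under H7a,c, (S), H1b, H2a and H5, for $i\le r$, $X_n^i\twoheadrightarrow\pm c_i$ and $\langle V_nX_n^i,X_n^i\rangle_n\twoheadrightarrow\nu_i$ a.s.*

## 5. Stochastic approximation for streaming correspondence analysis

Suppose that each $Z^k$ is the indicator vector of a categorical variable whose categories have positive probability. Modify Section 4 as follows.

- Replace covariances, true and empirical, by uncentered second moments.
- Run the regressions with $R=Z^k$, deleting no row.
- Run (1) with $r+1$ vectors, and read H1b and H5 with $r+1$ in place of $r$.

The largest eigenvalue now belongs to the constant variable and is discarded. Accordingly $\rho_i,\eta_i^k,\nu_i,c_i$ refer to the eigenvalue of rank $i+1$, and $r\le\min_k(p_k-1)$.

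**Theorem 5** (factorial correspondence analysis). *Under (S), H1b, H2a and H5, the conclusions of Theorem 3 hold with $X_n^{k,i+1},\Lambda_n^{k,i+1}$ in place of $X_n^{ki},\Lambda_n^{ki}$.*

**Theorem 6** (multiple correspondence analysis). *Under (S), H1b, H2a and H5, the conclusions of Theorem 4 hold with $X_n^{i+1}$ in place of $X_n^i$.*

## 6. Stochastic approximation for streaming discriminant analysis

Let $Z^1$ satisfy H7a,c and let $Z^2$ be an indicator vector. Define $C^1,C_n^1,C^{12},B^{12},B_n^{12}$ as in Section 4.1. Define $C^2$, $B^{21}=(C^2)^{-1}E[Z^2(Z^1)^T]$ and $B_n^{21}$ as in Section 5.

If $\mathbf 1$ is the vector of ones, then $(C^2)^{-1}E[Z^2]=\mathbf 1$ and $C^{12}\mathbf 1=0$. Hence
$$B^{12}B^{21}=(C^1)^{-1}C^{12}(C^2)^{-1}(C^{12})^T,$$
which is $C^1$-symmetric. Its $C^1$-normed eigenvectors $\eta_i^1$ define the discriminant components, and its eigenvalues $\rho_i^2$ are their squared correlation ratios. Run (1) with $V_n=B_n^{12}B_n^{21}$, $Q_{n+1}=C_n^1$ and $r\le\min(p_1,p_2-1)$.

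**Theorem 7.** *Under (S), H1b, H2a and H5, for $i\le r$, $X_n^i\twoheadrightarrow\pm\eta_i^1$ and $\langle V_nX_n^i,X_n^i\rangle_n\twoheadrightarrow\rho_i^2$ a.s.*

## 7. Proofs

**Lemma A.** *Let $c>0$, and let $(b_n)$ and $(\gamma_n)$ be summable sequences of nonnegative numbers. Let $(u_n)_{n\ge N}$ be nonnegative, integrable and adapted to a filtration $(T_n)$, with*
$$E[u_{n+1}|T_n]\le(1+\gamma_n-ca_n)u_n+b_n .$$
*Then $u_n\twoheadrightarrow0$ a.s. In particular, this applies to deterministic sequences.*

*Proof.* The products $\pi_n=\prod_{N\le j<n}(1+\gamma_j)$ increase to a finite limit $\pi_\infty$. By hypothesis,
$$\frac{u_n}{\pi_n}+\frac c{\pi_\infty}\sum_{N\le j<n}a_ju_j+\sum_{j\ge n}b_j$$
is a nonnegative supermartingale, so it has a finite limit a.s. Therefore $\sum a_nu_n<\infty$ and $(u_n)$ converges. The limit is $0$ because $\sum a_n=\infty$. ∎

### Proof of Theorem 1

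We use the inner product and norm of $Q$. Let $\varepsilon_n$ be the operator norm of $V_n-B$, so that $\varepsilon_n\twoheadrightarrow0$.

Fix $i\le r$ with $i<p$, and let $L_n=\mathrm{span}(X_n^1,\dots,X_n^i)$. Gram–Schmidt preserves these spans, so $L_{n+1}=(I+a_nV_n)L_n$. Write every vector as $x=y+z$, with $y\in\mathrm{span}(v_1,\dots,v_i)$ and $z\in\mathrm{span}(v_{i+1},\dots,v_p)$. Put
$$h(x)=\|y\|-\|z\|,\qquad\tau=\frac{\lambda_i+\lambda_{i+1}}2,\qquad\delta=\frac{\lambda_i-\lambda_{i+1}}2>0 .$$

Choose $N$ such that $1+a_n\lambda_p>0$ and $\varepsilon_n\le\delta/4$ for $n\ge N$. For these $n$ let $\alpha_n=a_n/(1+a_n\tau)$, so that $\alpha_n>0$ and $\alpha_n\sim a_n$. For any $x\in\mathbb R^p$, define $x_N=x$ and
$$x_{n+1}=\frac{I+a_nV_n}{1+a_n\tau}\,x_n=\big(I+\alpha_n(B-\tau I)\big)x_n+\alpha_n(V_n-B)x_n .$$
Then $x\mapsto x_n$ is a linear bijection that maps $L_N$ onto $L_n$. The eigenvalue of $I+\alpha_n(B-\tau I)$ on $v_j$ is at least $1+\delta\alpha_n$ if $j\le i$, and lies in $(0,1-\delta\alpha_n]$ if $j>i$. Hence
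$$\begin{aligned}\|y_{n+1}\|&\ge(1+\delta\alpha_n)\|y_n\|-\alpha_n\varepsilon_n\|x_n\|,\\ \|z_{n+1}\|&\le(1-\delta\alpha_n)\|z_n\|+\alpha_n\varepsilon_n\|x_n\|.\end{aligned}\tag{5}$$

*Step 1: almost surely, $h>0$ on $L_n\setminus\{0\}$ for all large $n$.* This event involves only $(V_n)$ and the initial vectors. By independence we may fix $(V_n)$, and with it $N$. Subtracting the inequalities (5) gives
$$h(x_{n+1})\ge h(x_n)+\tfrac\delta2\,\alpha_n\|x_n\|.\tag{6}$$
Consider the linear subspace
$$D=\Big\{x:\ \sum\alpha_n\|x_n\|<\infty\Big\}.$$
If $h(x)>0$, then $\|x_n\|\ge h(x_n)\ge h(x)$ for all $n\ge N$, so $x\notin D$. Thus $D$ meets $\mathrm{span}(v_1,\dots,v_i)$ only at $0$, and $\dim(\mathbb R^p/D)\ge i$.

By H2a and H5, $L_N$ is spanned by $i$ vectors with a joint density, namely the images of $X_1^1,\dots,X_1^i$ under a fixed invertible matrix. Their classes in $\mathbb R^p/D$ are a.s. linearly independent, so $L_N\cap D=\{0\}$.

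By (6), $h(x_n)\to\infty$ for every nonzero $x\in L_N$. The open sets $\{x:h(x_n)>0\}$ increase with $n$ and cover the compact unit sphere of $L_N$. They therefore contain it for all large $n$, which proves the claim.

The rest of the proof is pathwise.

*Step 2: $\langle X_n^i,v_j\rangle\twoheadrightarrow0$ for $j>i$.* For large $n$, Step 1 allows us to define
$$t_n=\max\big\{\|z_n\|/\|y_n\|:\ x\in L_N\setminus\{0\}\big\}<1 .$$
For $x\in L_N$ we then have $\|x_n\|\le2\|y_n\|$, so the first inequality in (5) gives $\|y_{n+1}\|\ge\|y_n\|$. Dividing the second inequality by this one gives
$$t_{n+1}\le(1-\delta\alpha_n)t_n+2\alpha_n\varepsilon_n .$$
Since $\alpha_n\sim a_n$, Lemma A yields $t_n\twoheadrightarrow0$. The vectors $X_n^i\in L_n$ are bounded, because they are $Q_n$-normed and $Q_n\to Q$. The claim follows from $|\langle X_n^i,v_j\rangle|\le t_n\|X_n^i\|$. For $i=p$ the claim is empty.

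*Step 3: $X_n^i\twoheadrightarrow\pm v_i$.* We use induction on $i\le r$. For $j<i$, the relations $\langle X_n^i,X_n^j\rangle_n=0$ and $Q_nX_n^j\twoheadrightarrow\pm Qv_j$ give $\langle X_n^i,v_j\rangle\twoheadrightarrow0$. Together with Step 2, this shows that
$$X_n^i-s_nv_i\twoheadrightarrow0,\qquad\text{where }s_n=\langle X_n^i,v_i\rangle .$$
Also $\|X_n^i\|^2-1=(X_n^i)^T(Q-Q_n)X_n^i\twoheadrightarrow0$, so $|s_n|\twoheadrightarrow1$. By the Gram–Schmidt construction,
$$0<\big\langle X_{n+1}^i,(I+a_nV_n)X_n^i\big\rangle_{n+1}=s_{n+1}s_n+o(1).$$
The sign of $s_n$ is therefore eventually constant, which completes the induction.

Finally, taking products, $(X_n^i)^TQ_nV_nX_n^i\twoheadrightarrow v_i^TQBv_i=\lambda_i$. ∎

### Proof of Theorem 2

We use the Frobenius norm. With $\Delta_n=A_n-A$ and $\xi_n=F_nA-G_n$,
$$\Delta_{n+1}=\Delta_n-a_n(F_n\Delta_n+\xi_n).$$

Under (A), fix a sample path. For large $n$, the spectral norm of $I-a_nF_n$ is at most $1-\lambda a_n+a_n\|F_n-F\|\le1-\lambda a_n/2$. Hence
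$$\|\Delta_{n+1}\|\le(1-\lambda a_n/2)\|\Delta_n\|+a_n\|\xi_n\|,$$
and Lemma A gives $\Delta_n\twoheadrightarrow0$.

Under (B), $F_n\Delta_n+\xi_n$ has conditional mean $F\Delta_n$ and conditional second moment at most $K(1+\|\Delta_n\|^2)$, for some constant $K$. Expanding the square gives
$$E[\|\Delta_{n+1}\|^2|T_n]\le(1-2\lambda a_n+Ka_n^2)\|\Delta_n\|^2+Ka_n^2.\tag{7}$$
In particular, $u_n=\|\Delta_n\|^2/\sqrt{a_n}$ is integrable. By H3b1, $\sqrt{a_n/a_{n+1}}\le1+\gamma a_n/2+\gamma_n$. So, from a deterministic index on,
$$\begin{aligned}E[u_{n+1}|T_n]&\le\big(1+\tfrac\gamma2a_n+\gamma_n\big)\big((1-\lambda a_n)u_n+Ka_n^{3/2}\big)\\&\le\big(1+\gamma_n-(\lambda-\tfrac\gamma2)a_n\big)u_n+2Ka_n^{3/2}.\end{aligned}$$
Lemma A gives $u_n\twoheadrightarrow0$ a.s. Moreover $\sqrt{a_n}\twoheadrightarrow0$, since $\sum a_n^{3/2}<\infty$. Therefore
$$2\|\Delta_n\|\le u_n+\sqrt{a_n}\twoheadrightarrow0\quad\text{a.s.}\qquad∎$$

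### Proof of Theorem 3

Take $R=\binom{Z^k}1$ and $S=Z^l$, and write $F^{-1}G=\binom{U}{d^T}$. The last row of the system $F\binom U{d^T}=G$ gives $d=E[Z^l]-U^TE[Z^k]$. The other rows then read $C^kU=C^{kl}$, so $U=B^{kl}$. Under (S), Corollary 1, the triangle inequality and (3) give
$$B_n^{kl}\twoheadrightarrow B^{kl},\qquad C_{n-1}^k\twoheadrightarrow C^k\quad\text{a.s., for all }k,l.\tag{8}$$
Hence $V_n=B_n^{kl}B_n^{lk}\twoheadrightarrow B^k$ and $Q_n\twoheadrightarrow C^k$, which are H2b and H4. Theorem 1 gives $X_n^{ki}\twoheadrightarrow\pm\eta_i^k$ and $\Lambda_n^{ki}\twoheadrightarrow\rho_i^2$.

If $\rho_i>0$, the map $t\mapsto t^{-1/2}$ is Lipschitz near $\rho_i^2$. By (4),
$$B_n^{lk}X_n^{ki}\big/\sqrt{\Lambda_n^{ki}}\twoheadrightarrow\pm B^{lk}\eta_i^k/\rho_i=\pm\eta_i^l.\qquad∎$$

### Proof of Theorems 4 to 7

The proof of (8) applies to any number of blocks. It also applies to an indicator block $R=Z^k$, for which $F^{-1}G=B^{kl}$ by definition. In each theorem, $V_n$ is a product or a block matrix of the $B_n^{kl}$, and $Q_n$ is one of the $C_{n-1}^k$ or their block diagonal matrix. So (8) gives H2b and H4, and Theorem 1 applies. The assertion on $\eta_i^l$ in Theorem 5 follows from (4) as above. ∎

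**Remark.** Theorem 2 of [M] has further assertions under (B). They were not needed above, but they also follow from (7). Put $d_n=E\|\Delta_n\|^2$. If only $\sum a_n^2<\infty$ is assumed, Lemma A gives $\|\Delta_n\|^2\twoheadrightarrow0$ a.s. and $d_n\twoheadrightarrow0$. Under H3b1, choose $\nu\in(\gamma,2\lambda)$ and put $e_n=\max\{d_n/a_n,\,K/(\nu-\gamma)\}$. For large $n$,
$$d_{n+1}\le(1-\nu a_n)d_n+Ka_n^2\le(1-\gamma a_n)a_ne_n .$$
Thus $e_{n+1}\le(1+\gamma_n)e_n$, and $d_n=O(a_n)$.
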